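\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[noend]{algpseudocode}
\usepackage{thm-restate}
\usepackage[colorlinks]{hyperref}

\newcommand{\fO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dev}{dev}

\begin{document}
\title{Fully dynamic Welzl orders and multiplication of bounded twin-width matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Fully dynamic Welzl orders}
\institute{}
\maketitle

\begin{abstract}
Binary matrices of bounded twin-width or VC-dimension can be multiplied quickly because they can be reordered so that every row and column consists of few runs of equal entries. Such orderings, known as Welzl orders, deteriorate when the matrix is edited, even if the matrix remains just as structured.

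We show that Welzl orders can be maintained. For an arbitrary binary $n\times n$ matrix $M$ under entry updates, a deterministic data structure keeps a row ordering and a column ordering in which the largest number of runs is always within a factor $\fO(\log^2 n)$ of the current optimum. An update takes $\fO(\kappa_*\log^5 n)$ amortized time, where $\kappa_*$ is the largest value the optimum has had. The same bound covers changing an entry of a vector $v$ and reading an entry of $Mv$. It is polylogarithmic if the twin-width stays bounded, and $\tO(n^{1-1/d})$ for adjacency matrices of graphs whose VC-dimension stays at most $d$. The same bounds follow for dynamic triangle counting. Under the OMv conjecture, no structure supports all three operations with a smaller exponent of $\kappa_*$.

The structure also performs dense updates, such as a step of Gaussian elimination over $\mathbb{F}_2$ or a local complementation, in $\tO(\kappa_*^2)$ amortized time. The approximation is then relative to $\kappa_*$. A second, randomized structure extends dynamic multiplication under entry updates to matrices with a known bound on their hereditary Hamming-coherence, which allows adversarial corruption.
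\end{abstract}

\section{Introduction}\label{sec1}

Multiplying a stored matrix with a vector is among the most basic tasks of a data structure. In its dynamic form, we are asked to maintain a binary $n\times n$ matrix $M$ and a vector $v$ under changes of single entries, and to report any entry of $Mv$ on request. Time $\fO(n)$ per operation is trivial, and the OMv conjecture~\cite{HKNS} rules out $\fO(n^{1-\varepsilon})$. Many dynamic problems inherit this barrier, maintaining the number of triangles in a graph being a standard example.

For a \emph{fixed} matrix, structure removes the barrier. Anand, van den Brand, and McCarty~\cite{ABM} compute $Mv$ in time $\tO(n^{2-1/d})$ when $M$ has VC-dimension $d$.\footnote{We write $\tO(\cdot)$ to hide powers of $\log n$. Logarithms are binary, and arithmetic on entries of $v$ has unit cost.} Kozma, Lee, and Opler~\cite{KLO} and Bonnet, Geniet, Kim, and Moon~\cite{BGKM} achieve $\tO(n)$ when $M$ has bounded twin-width~\cite{BKTW}. Bonnet et al.~\cite{BDPST} achieve $\fO(n)$ for all classes of linear neighborhood complexity. None of these algorithms needs to be given a good ordering of the rows and columns. They find one, or a tree playing the same role, during preprocessing.

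Once $M$ changes, this ordering goes stale. In~\cite{KLO}, a product with an initially $d$-twin-ordered matrix costs $\fO(dn+r)$ after $r$ entry updates, whether or not the twin-width has grown. No fixed ordering can avoid such a loss. By rewriting one row at a time, we can turn the triangular all-ones matrix into any of its row permutations while keeping the twin-width bounded. Periodic rebuilding gives $\fO(n)$ amortized update time~\cite[Theorem~12]{BGKM}, and the structure of~\cite{ABM} spends $\tO(n)$ time to replace a row or column.

For sparse graphs the corresponding question has a classical answer. Brodal and Fagerberg~\cite{BF} maintain an orientation of small out-degree in logarithmic amortized time, and this is the starting point of many dynamic algorithms. In this paper we give a counterpart for dense structured inputs, by maintaining near-optimal orderings of an arbitrary binary matrix.

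\smallskip
\noindent\emph{Runs and neighborhood complexity.}
A \emph{line} of $M$ is a row or a column. Given orderings of the rows and of the columns, a \emph{run} of a line is a maximal interval on which it is constant. Let $\kappa(M)$ be the least $k$ such that, for some pair of orderings, every line has at most $k$ runs. Orderings with few runs were introduced for range searching~\cite{Welzl,CW} and are called \emph{Welzl orders}. With at most $k$ runs per line, the Hamming-sums studied in~\cite{KLO} are at most $kn$, and every line of the discrete derivative used there has $\fO(k)$ non-zero entries.

The \emph{neighborhood complexity} $c(M)$ is the least number $c$ with the following property. For every $k\ge1$, the restriction of $M$ to any $k$ rows has at most $ck$ distinct columns, and its restriction to any $k$ columns has at most $ck$ distinct rows. In an optimal ordering, $k$ rows cut the columns into at most $(\kappa(M)-1)k+1$ intervals, and vice versa. Hence
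\begin{equation}\label{eq1}
1\le c(M)\le\kappa(M).
\end{equation}
Three cases are of particular interest.
\begin{itemize}
\item If $M$ has twin-width $d$, then $c(M)\in2^{\fO(d)}$~\cite{BFLP}.
\item Adjacency matrices from a monadically dependent graph class satisfy $c(M)\in n^{o(1)}$~\cite{DMMPT}.
\item If $M$ and $M^\intercal$ have VC-dimension at most $d\ge1$, the Sauer--Shelah lemma bounds both counts by $\min\{n,\fO(k^d)\}$, which is $\fO(kn^{1-1/d})$. So $c(M)\in\fO(n^{1-1/d})$.
\end{itemize}

\smallskip
\noindent\emph{Our results.}
For a matrix undergoing updates, $c$ denotes its current neighborhood complexity and $c_*$ the largest value seen so far. An amortized bound $f$ means that the first $t$ updates cost at most $tf$, apart from preprocessing. A \emph{move} cuts an interval out of an ordering and reinserts it elsewhere.

\begin{restatable}{theorem}{thmmain}\label{thm1}
There is a deterministic data structure that preprocesses any $M\in\{0,1\}^{n\times n}$, given by the list of its $m$ ones, in time $\tO(n+m)$, and maintains a row ordering and a column ordering under entry updates, with the following guarantees.
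\begin{enumerate}
\item[(i)] At all times, every line has $\fO(c\log^2n)$ runs, and the structure occupies $\fO(cn\log^2n)$ words.
\item[(ii)] The runs of any line can be listed in $\fO(c\log^3n)$ worst-case time.
\item[(iii)] An update takes $\fO(c_*\log^5n)$ amortized time, and changes the orderings by an amortized number of $\fO(\log^2n)$ moves.
\end{enumerate}
\end{restatable}

By~\eqref{eq1}, the orderings are an $\fO(\log^2n)$-approximation of the optimum for the current matrix. The algorithm is given no parameter and relies on no promise. The number of moves is polylogarithmic even for unstructured matrices. At least one logarithmic factor in the number of runs is necessary, since there are matrices of twin-width at most $3$ with Hamming-coherence $\Omega(n\log n)$~\cite{KLO}.

The same structure handles updates that are far too large to write down. A \emph{rank-one update} flips all entries in $I\times J$, that is, it adds $\one_I\one_J^\intercal$ over $\mathbb{F}_2$. The column set $J$ is given by a Boolean expression of constant size, whose operands are supports of rows of $M$ or explicitly listed sets. The row set $I$ is given in the same way, using supports of columns. Examples are replacing a row by its union with another row, and a full step of Gaussian elimination. The latter may change $\Omega(n^2)$ entries.

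\begin{restatable}{theorem}{thmrank}\label{thm2}
The structure of Theorem~\ref{thm1} supports rank-one updates in $\tO(c_*(c_*+\ell))$ amortized time, where $\ell$ is the total length of the explicit lists. When such updates are used, guarantees (i) and (ii) hold with $c_*$ in place of $c$.
\end{restatable}

For bounded twin-width, each of these examples thus takes polylogarithmic time. We obtain the following consequences for products and for graphs.

\begin{restatable}{corollary}{cormv}\label{cor1}
Alongside the updates of Theorems~\ref{thm1} and~\ref{thm2}, we can maintain a vector $v$ over any commutative monoid. An entry of $v$ can be changed in $\fO(\log n)$ time, and an entry of $Mv$ or $v^\intercal M$ can be read in $\fO(c_*\log^3n)$ time.
\end{restatable}

\begin{restatable}{corollary}{corgraph}\label{cor2}
Let $G$ be an initially edgeless $n$-vertex graph whose adjacency matrix always has neighborhood complexity at most $c_*$. The following can be done deterministically, with $\tO(n)$ initialization time and $\tO(c_*n)$ space.
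\begin{enumerate}
\item[(a)] Under edge insertions and deletions, maintain the number of triangles and a maximal independent set in $\tO(c_*)$ amortized time.
\item[(b)] Support edge updates in $\tO(c_*)$ amortized time, and vertex identifications and local complementations in $\tO(c_*^2)$ amortized time. On request, count the common neighbors of two vertices in $\tO(c_*)$ time, or compute a shortest-path tree from any vertex in $\tO(c_*n)$ time.
\end{enumerate}
\end{restatable}

The main obstacle is the cost of repairs. To rearrange $b$ columns we must take all $n$ rows into account, yet we can afford only about $c_*b$ time. Our solution is to let the two orderings repair each other. The row ordering describes each column by a few runs, and the following lemma works directly on this description. It will be used to rebuild parts of the column ordering, and symmetrically for the rows.

The \emph{deviation} $\dev_\cP(y)$ of a row $y$ from a partition $\cP$ of the columns is the least number of entries of $y$ that must be flipped to make it constant on every class of $\cP$.

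\begin{restatable}{lemma}{lemsweep}\label{lem1}
Let $Q$ be a binary matrix with $b$ columns, given by the runs of its columns, $r$ runs in total. Let $p\ge1$. In deterministic time $\fO(r\log(2r)+b\log^2b)$ we can find an integer $\theta\ge1$ and a partition $\cP$ of the columns into at most $p$ classes such that:
\begin{enumerate}
\item[(i)] every row $y$ has $\dev_\cP(y)<\theta$;
\item[(ii)] if $\theta>1$, there is a set of at most $(2b\log b)/\theta$ rows on which $Q$ has more than $p$ distinct columns.
\end{enumerate}
\end{restatable}

Part (ii) certifies that $\theta$ is not needlessly large. This certificate survives a change of $p/2$ columns, which is why Theorem~\ref{thm1} can compete with the \emph{current} optimum.

\medskip

The results of~\cite{KLO} tolerate adversarial corruption, whereas $\kappa$ can grow quickly if the corrupted entries are concentrated in a few lines. We therefore also consider an averaged parameter. As in~\cite{KLO}, the \emph{row-Hamming-coherence} $\cH^r(Q)$ is the least sum of Hamming distances between consecutive rows of $Q$, over all row orderings. The column version $\cH^c(Q)$ is defined likewise. Let the \emph{hereditary Hamming-coherence} $h(M)$ be the least $h\ge1$ such that $\cH^r(Q),\cH^c(Q)\le hk$ for all $k$ and all $k\times k$ submatrices $Q$, contiguous or not.

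Restricting optimal orderings to $Q$ shows $h(M)\le\kappa(M)$. Corrupting $r$ entries adds at most $2\min\{r,k^2\}$ to a Hamming-sum of $Q$, so it increases $h(M)$ by at most $2\sqrt r$. Graphs of arboricity $\alpha\ge1$ have $h(M)\in\fO(\alpha)$.

\begin{restatable}{theorem}{thmher}\label{thm3}
Suppose we are given an integer $h\le n$ such that $h(M)\le h$ at all times. After $\tO(n^2)$ preprocessing, a randomized structure of size $\tO(hn)$ supports entry updates of $M$, entry updates of $v\in\mathbb{R}^n$, and queries for entries of $Mv$, in $\tO(h)$ amortized time each. It is correct with high probability over polynomially many operations.
\end{restatable}

Finally, two simple reductions show the limits of these results. The exponent of $c_*$ or $h$ cannot be lowered for all three operations at once, and Theorem~\ref{thm3} does not extend to rank-one updates.

\begin{restatable}{theorem}{thmlow}\label{thm4}
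Assume the OMv conjecture, and fix $\varepsilon>0$ and $0<\gamma\le1$. No data structure with polynomial preprocessing time supports
\begin{enumerate}
\item[(a)] entry updates of $v$ and queries for entries of $Mv$ in amortized time $\fO(n^{\gamma-\varepsilon})$, on all matrices with $\kappa(M)\le n^\gamma$; or
\item[(b)] rank-one updates with $\ell\le1$ and queries for entries of $Mv$ in amortized time $\fO(n^{1/2-\varepsilon})$, on all sequences in which $h(M)\le8$ throughout.
\end{enumerate}
\end{restatable}

\smallskip
\noindent\emph{Structure of the paper.}
Lemma~\ref{lem1} is proved in \S\,\ref{sec2}, Theorems~\ref{thm1} and~\ref{thm2} in \S\,\ref{sec3}, and the two corollaries in \S\,\ref{sec4}. Theorem~\ref{thm3} is the subject of \S\,\ref{sec5}. Open questions are collected in \S\,\ref{sec6}, and Theorem~\ref{thm4} is proved in Appendix~\ref{appa}.

\smallskip
\noindent\emph{Related work.}
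Dreier and Kuske~\cite{DK} compute static Welzl orders for linear neighborhood complexity in randomized time near-linear in the number of ones. Like them, we group columns that agree on a small set of rows. Lemma~\ref{lem1} selects these rows deterministically and from compressed input, using the smaller-half argument of Hopcroft~\cite{Hopcroft}. Processing a matrix through the differences of consecutive rows goes back to Bj\"orklund and Lingas~\cite{BL}, and is central in~\cite{ABM,KLO}. Building a spanning tree by repeated halving and then traversing it is due to Welzl~\cite{Welzl}. Our rebuilding schedules are variants of the logarithmic method~\cite{BS}.

Geometric range searching structures can be made dynamic under insertions and deletions of points~\cite{Matousek}, using the fact that the family of ranges is fixed and geometrically described. Bosek et al.~\cite{Bosek} support entry updates and entry queries for matrices that remain twin-ordered in one fixed ordering. We know of no earlier structure that maintains Welzl orders of an abstract matrix in sublinear time per entry update.

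Our bounds do not dominate the earlier ones in every respect. Whole products and shortest-path queries carry more logarithmic factors than in~\cite{BGKM,BDPST}. Replacing a line by an arbitrary new one is cheaper in~\cite{ABM} when $c_*$ is polynomial in $n$, and only one of the two VC-dimensions matters there. Conditional lower bounds for matrices of bounded VC-density are given by Abboud et al.~\cite{AASW}.

\section{Grouping columns in one sweep}\label{sec2}

In this section we prove the static lemma on which the data structure rests.

\lemsweep*

\begin{proof}
For a fixed threshold $\theta$, consider the sweep in Figure~\ref{fig1}. Write $P^0$ and $P^1$ for the columns of a class $P$ in which the current row $y$ has value $0$ and $1$. Then
\[
\dev_\cP(y)=\sum_{P\in\cP}\min\{|P^0|,|P^1|\}.
\]
Once $y$ has been processed, its deviation is below $\theta$. Refining a partition never increases a deviation, so every row has deviation below $\theta$ from the final partition. Moreover, two columns end in the same class exactly if they agree on all rows of $S$.

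\begin{figure}[ht]
\small
\textbf{Input:} Matrix $Q$, threshold $\theta\ge1$\\
\textbf{Output:} Partition $\cP$ of the columns, set $S$ of rows
\begin{algorithmic}
\State $\cP\gets$ the partition with a single class; \ $S\gets\emptyset$
\For{each row $y$, from top to bottom}
  \If{$\dev_\cP(y)\ge\theta$}
    \State split every class on which $y$ is not constant into $P^0$ and $P^1$
    \State $S\gets S\cup\{y\}$
  \EndIf
\EndFor
\State\Return $\cP,S$
\end{algorithmic}
\caption{One sweep over the rows.}\label{fig1}
\end{figure}

When a class is split, charge one unit to each column in its smaller part, breaking ties arbitrarily. The class of a charged column at least halves, so the total charge is at most $b\log b$. A row added to $S$ causes a charge equal to its deviation. Therefore
\begin{equation}\label{eq2}
|S|\le (b\log b)/\theta .
\end{equation}

To implement the sweep, sort the beginnings of the $r$ runs by row. For every class, keep $P^0$ and $P^1$ as doubly linked lists with their sizes. Keep also the current deviation and the list of classes for which both parts are non-empty. The beginning of a run moves one column between two lists, which takes constant time. A row in which no run begins equals its predecessor and is skipped. A split relabels only the smaller parts, so its cost is proportional to its charge. After sorting, a sweep thus takes $\fO(r+b\log b)$ time.

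Run the sweep for $\theta=1,2,4,\dots$ and stop as soon as it returns at most $p$ classes. This happens at the latest when $\theta>b/2$, since then nothing is split. If we stop at $\theta>1$, the sweep with threshold $\theta/2$ returned more than $p$ classes. By~\eqref{eq2}, its set $S$ proves~(ii). \qed
\end{proof}

\section{Algorithm for maintaining the orderings}\label{sec3}

We prove Theorems~\ref{thm1} and~\ref{thm2} together, treating an entry update as a rank-one update in which $I$ and $J$ are listed singletons.

Add to $M$ a zero row and a zero column. These are never updated, so they are always excluded from $I$ and $J$. The padding increases the neighborhood complexity by at most one, and in this section $c$ and $c_*$ refer to the padded matrix. Let $N=n+1$ and $\Lambda=\lceil\log N\rceil$.

The structure has two symmetric halves. We describe the half that orders the columns. It consists of a spanning tree $T$ whose vertices are the columns. A row $y$ \emph{crosses} an edge $ww'$ if $M_{y,w}\ne M_{y,w'}$.

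\smallskip
\noindent\emph{From the tree to the ordering.}
We store $T$ as an Euler tour tree~\cite{HK,Tarjan}. Take a closed walk that traverses every edge once in each direction. Write down one item for every traversal, and one item for every vertex at one of its visits. This sequence is kept in a balanced search tree with parent pointers. Linking two trees or cutting an edge takes a constant number of splits and concatenations of sequences.

The column ordering is the order of the vertex items. If the sequences of the components of a forest are written one after another, each link or cut amounts to $\fO(1)$ moves. Using subtree counters, we find the \emph{rank} of an item, meaning the number of vertex items before it, in $\fO(\log n)$ time.

We will also ask for ranks in at most $\Lambda$ \emph{saved} earlier versions of the search tree. A version can become saved only during the update that immediately follows it. As in the fat node method~\cite{DSST}, every field stores a list of time-stamped values. Whenever a field is written, we discard its old values, except those belonging to a saved version or to the version preceding the current update. The lists therefore have length $\fO(\log n)$. A link, a cut, or a rank query in a saved version takes $\fO(\log^2n)$ time, and the space is $\fO(n\log n)$.

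\smallskip
\noindent\emph{Levels.}
Every edge of $T$ has a level in $\{0,\dots,\Lambda-1\}$. Levels are built from higher to lower. To \emph{build level $i$}, we need:
\begin{itemize}
\item a set $B_i$ with exactly one column from each component of the forest of edges of level greater than $i$;
\item some ordering $\sigma$ of the rows, and the runs in $\sigma$ of the columns of $B_i$.
\end{itemize}
Apply Lemma~\ref{lem1} to these columns with $p=2^i$, and call the resulting threshold $\theta_i$. Join the columns of each class by an arbitrary path. The new edges form level $i$. Obtain $B_{i-1}\subseteq B_i$ by choosing one column from each class.

If a row crosses an edge of such a path, one end of the edge lies in the minority of its class. So immediately after the construction:
\begin{enumerate}
\item[(P1)] the edges of level at least $i$ form a forest with at most $2^i$ components;
\item[(P2)] level $i$ has fewer than $|B_i|$ edges, and at most two of them meet any column;
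\item[(P3)] every row crosses fewer than $2\theta_i$ edges of level $i$.
\end{enumerate}
In particular, building level $0$ completes a spanning tree. Its degrees are at most $2\Lambda$.

For each new edge, merge the run lists of its two ends to get the maximal intervals of $\sigma$ whose rows cross it. Store all these intervals, labeled with their edges, in a static interval tree~\cite{BCKO}. An interval tree on $z$ intervals has size $\fO(z)$, is built in $\fO(z\log z)$ time, and lists the $k$ intervals containing a given point in $\fO(\log z+k)$ time. By (P3), we have $z\le2N\theta_i$. If an edge is later removed from $T$, we only mark it as dead.

The level also stores a counter $x_i$, which is set to $0$, and a description of $\sigma$. This description has size $\fO(n)$ and yields the position of any row in $\fO(\log^2n)$ time. We specify it below.

During preprocessing we build the levels $\Lambda-1,\dots,0$, where $B_{\Lambda-1}$ consists of all columns and $\sigma$ is the input ordering. There are $\fO(n+m)$ runs, so this takes $\tO(n+m)$ time.

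\smallskip
\noindent\emph{Reading a row.}
Updates will preserve the following invariant.
\begin{equation}\label{inv}
\text{A row crosses an edge of $T$ if and only if it did when the edge was created.}
\end{equation}
Let $K$ be the larger of the two values of $1+4\sum_i\theta_i$ for the two halves of the structure.

\begin{lemma}\label{lem2}
Assume~\eqref{inv}. Every row crosses fewer than $K/2$ edges of $T$ and has at most $K$ runs in the column ordering. The crossed edges, and the runs with their values, can be listed in $\fO(K\log n+\log^3n)$ time.
\end{lemma}

\begin{proof}
For each level, find the position of the row in the ordering $\sigma$ of that level, query the interval tree, and discard the dead edges. By (P3), the query at level $i$ returns fewer than $2\theta_i$ edges. By~\eqref{inv}, the edges that remain are exactly those crossed now.

Compute and sort the ranks of the two items of every crossed edge. Along the closed walk, the value of the row changes exactly at these items. Two consecutive columns therefore have different values exactly if an odd number of these items lie between them. This gives the run boundaries, of which there are fewer than $K$. The position of the zero column determines the values. \qed
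\end{proof}

Symmetrically, the other half lists the runs of any column in the row ordering.

\smallskip
\noindent\emph{Updates.}
Let $M'$ arise from $M$ by flipping $I\times J$. Using Lemma~\ref{lem2} and rank queries, write $I$ and $J$ as sorted lists of $\fO(K+\ell)$ intervals of the current orderings. If either set is empty, there is nothing to do. Otherwise perform the steps below. Steps 1--3 are carried out for both halves before step 4 is carried out for either. Thus all lines are read from an intact representation of $M$.

\begin{enumerate}
\item \emph{Find the set $D$ of edges of $T$ with exactly one end in $J$.} Such an edge is crossed by one of the rows in the expression for $J$, or it meets a listed column or the zero column. We list these candidates and test them. Hence
\begin{equation}\label{eq3}
|D|\in\fO(K+(\ell+1)\log n),\qquad\text{and }|D|\le2\Lambda\text{ for an entry update.}
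\end{equation}
Also $D\ne\emptyset$, since $T$ is connected and $J$ is non-empty and misses the zero column.

\item \emph{Choose the levels to rebuild.} Add $|D|$ to every counter, and let $j$ be the largest level with $x_j>2^{j-1}$. Level $0$ always qualifies. Let $F$ consist of $D$ and all edges of level at most $j$. Let $B_j$ contain one column from each component of $T-F$. Every component contains an end of an edge of $F$. So we can find $B_j$ by cutting these edges, identifying the components of their ends, and undoing the changes.

\item \emph{Read the columns of $B_j$ in $M'$.} Let $\sigma$ list first the rows outside $I$ and then the rows in $I$, each group in the current row ordering. We describe $\sigma$ by saving the current version of the row search tree, together with the intervals of $I$ and the prefix sums of their lengths. The position of a row in $\sigma$ then takes one rank query and one binary search.

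Read each column of $B_j$ in $M$ by Lemma~\ref{lem2}. Each of its runs splits into a part outside $I$ and a part inside $I$. Both parts are intervals of $\sigma$, found by binary search, and the column of $M'$ is constant on each. We get at most $2K$ runs per column.

\item \emph{Rebuild.} Remove $F$ from $T$. Build the levels $j,j-1,\dots,0$ for $M'$ using $\sigma$. As $B_0\subseteq\dots\subseteq B_j$, no further column has to be read.
\end{enumerate}

An edge that survives has both ends in $J$ or both ends outside $J$. In any row, its two entries are either both flipped or both unchanged. Hence~\eqref{inv} is preserved. Each level refers to at most one saved version, so at most $\Lambda$ versions are saved. Finally, after every update we have $x_i\le2^{i-1}$ for all $i$.

\smallskip
\noindent\emph{Analysis.}
We first bound the sizes of the levels, and then the thresholds.

\begin{lemma}\label{lem3}
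Whenever level $i$ is built, $|B_i|\le3\cdot2^i$. In every update, $|F|\in\fO(2^j)$.
\end{lemma}

\begin{proof}
For $i=\Lambda-1$ we have $|B_i|=N\le2^{i+1}$. If level $i+1$ has just been built, then $|B_i|\le2^{i+1}$ by (P1). It remains to consider $i=j<\Lambda-1$. When level $j+1$ was last built, the edges of level greater than $j$ formed at most $2^{j+1}$ components. No higher level has been built since, because that would have rebuilt level $j+1$ too. So this forest has only lost edges belonging to the sets $D$ of later updates, including the present one. Their number is at most $x_{j+1}$, and $x_{j+1}\le2^j$ by the choice of $j$. Thus $|B_j|\le2^{j+1}+2^j$.

By (P2), there are $\fO(2^j)$ edges of level at most $j$. Moreover, $|D|\le x_{j+1}\le2^j$ if $j<\Lambda-1$, and $|D|<N\le2^{j+1}$ otherwise. \qed
\end{proof}

\begin{lemma}\label{lem4}
After preprocessing and after every update, $\theta_i\le12c_*\log N$ for all $i$. If all updates are entry updates, then $\theta_i\le12c\log N$.
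\end{lemma}

\begin{proof}
We may assume $\theta_i>1$. By Lemmas~\ref{lem1} and~\ref{lem3}, when level $i$ was last built there was a set $S$ of rows with
\[
1\le|S|\le\frac{6\cdot2^i\log N}{\theta_i}
\]
on which more than $2^i$ columns were pairwise distinct. Hence $2^i<c_*|S|$, which implies the first claim.

An entry update changes one column and increases $x_i$ by at least one. Since $x_i\le2^{i-1}$, more than $2^{i-1}$ of these columns have not changed at all. They are still pairwise distinct on $S$. Thus $2^{i-1}<c|S|$, which gives the second claim. \qed
\end{proof}

\thmmain*
\thmrank*

\begin{proof}[of Theorems~\ref{thm1} and~\ref{thm2}]
By Lemma~\ref{lem4}, we have $K\in\fO(c\log^2n)$ under entry updates, and $K\in\fO(c_*\log^2n)$ in general. Lemma~\ref{lem2} then gives the bounds on runs and on query time. The interval trees occupy $\fO(NK)$ words, and everything else occupies $\fO(n\log n)$ words.

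Consider steps 2--4 of an update. By Lemma~\ref{lem3}, they perform $\fO(2^j)$ links and cuts, at $\fO(\log^2n)$ time each. They read $\fO(2^j)$ columns, at $\fO(c_*\log^3n)$ time each. Level $i\le j$ is built from $\fO(2^i)$ columns with $\fO(2^ic_*\log^2n)$ runs in total. So Lemma~\ref{lem1} and the construction of the interval tree take $\fO(2^ic_*\log^3n)$ time. Altogether, these steps take $\fO(2^jc_*\log^3n)$ time and make $\fO(2^j)$ moves.

When $j$ is chosen, $2^j<2x_j$, and $x_j$ is then reset. Every update adds $\Lambda|D|$ to the sum of the counters, which starts at zero. Summing over any initial sequence of updates, we obtain
\[
\sum 2^j\le2\Lambda\sum|D| .
\]
The amortized cost of an update is therefore $\fO(|D|c_*\log^4n)$ time and $\fO(|D|\log n)$ moves. Computing $I$, $J$ and $D$ adds $\fO(c_*\log^3n+\ell\log^2n)$ time. The other half of the structure is analyzed in the same way. Substituting~\eqref{eq3} proves both theorems. \qed
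\end{proof}

\section{Products and graph algorithms}\label{sec4}

The applications attach data to the vertex items of the search trees. These data need no history, and can be kept up to date during links and cuts within the same time bounds.

\cormv*

\begin{proof}
Store $v_w$ at the item of column $w$, and store subtree sums in the search tree. Changing $v_w$ affects $\fO(\log n)$ sums. The entry $(Mv)_y$ is the sum of $v$ over the runs of ones in row $y$. There are $\fO(c_*\log^2n)$ such runs, and each is summed in $\fO(\log n)$ time without subtraction. For $v^\intercal M$, use the other half. \qed
\end{proof}

\corgraph*

\begin{proof}
Store the adjacency matrix, allowing arbitrary entries on the diagonal. An edge update consists of two entry updates. Local complementation at $u$, which complements the graph induced by the neighbors of $u$, is the rank-one update with $I=J=N_G(u)$. Identifying $u'$ with $u$ gives $u$ the neighbors of both and leaves $u'$ isolated. For this, replace row $u$ by its union with row $u'$, clear row $u'$, and repeat for the columns. These are four rank-one updates.

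Changing the diagonal increases the neighborhood complexity by at most one, since on $k$ columns it alters only $k$ rows, and vice versa. A rank-one update at most doubles it, since a new line is determined by the old line and its membership in $I$ or $J$. All stored matrices therefore have neighborhood complexity $\fO(c_*)$.

Common neighbors of $u$ and $u'$ are counted by merging the run lists of their rows and disregarding the columns $u$ and $u'$. For a shortest-path tree, run breadth-first search and keep the ranks of the unvisited vertices in a search tree. To scan a vertex, extract the unvisited vertices from each of its runs of ones. This proves (b).

For (a), inserting or deleting $uu'$ changes the number of triangles by the number of common neighbors of $u$ and $u'$. To maintain a maximal independent set $X$, initially the whole vertex set, store at each column $w$ the number of members of $X$ in the closed neighborhood of $w$. With lazy propagation, the search tree supports adding a constant on an interval and finding a minimum in $\fO(\log n)$ time. A vertex can thus enter or leave $X$ in $\tO(c_*)$ time. After an edge update, adjust the counts of its two ends. If the edge was inserted inside $X$, remove one end from $X$. Then, as long as some count is zero, add that vertex to $X$. Each update removes at most one vertex, and in total there are no more additions than removals. \qed
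\end{proof}

\section{Hereditary Hamming-coherence}\label{sec5}

A bound on $h(M)$ does not yield orderings with few runs in every line, so here we use a weaker representation. A \emph{factorization of sparsity $s$} of a matrix $Q$ is an identity $Q=AB$ over the integers, where $A$ and $B$ have entries in $\{0,\pm1\}$, and each row of $A$ and each column of $B$ has at most $s$ non-zero entries. The inner dimension is arbitrary, and only non-zero entries are stored. Factorizations of two matrices give a factorization of their sum or difference, and the sparsities add.

Given a factorization of $M$ of sparsity $s$, we can compute an entry in $\tO(s)$ time. We can multiply a submatrix $M[R,C]$ or its transpose with a vector in $\tO(s(|R|+|C|))$ time.

The next lemma produces a factorization whose sparsity does not depend on $s$. It eliminates nearly equal lines found by sampling, as in~\cite{BGKM,DK}, but accesses the matrix only through products and entries.

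\begin{lemma}\label{lem5}
Let $h(M)\le h$, and let $M$ be given by a factorization of sparsity $s\ge1$. With high probability, a factorization of $M[R,C]$ of sparsity $\fO(h\log^2n)$ can be found in time $\tO(sh(|R|+|C|))$.
\end{lemma}

\begin{proof}
Let $Q$ be the current submatrix, of size $a\times b$. By symmetry assume $a\ge b$. If $a<4$, factor $Q$ as itself times the identity. Otherwise, extend $Q$ to an $a\times a$ submatrix of $M$ to see that $\cH^r(Q)\le ha$. In an optimal row ordering, at most $a/4$ consecutive pairs have distance above $4h$. So at least $3a/4-1\ge a/2$ pairs have distance at most $4h$.

Sample a set $W$ of columns, each with probability $1/(8h)$. Each of these pairs agrees on $W$ with probability at least $1/2$. The expected number of distinct rows on $W$ is thus at most $3a/4$. By Markov's inequality, it is at most $7a/8$ with probability at least $1/7$. With high probability, one of $\fO(\log n)$ trials succeeds. In each trial we group the rows that agree on $W$ by a single product with a vector supported on $W$, whose entries are random integers from a sufficiently large polynomial range. By a union bound, in all trials, any two rows that agree on $W$ differ in at most $t\in\fO(h\log n)$ entries.

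Keep one row from each group to form a submatrix $Q'$. Then $Q=PQ'+E$, where $P$ has a single one in each row and $E$ has at most $t$ non-zero entries in each row. To find $E$, sample a set $U$ of columns, each with probability $1/(2t)$. Let $x_w=w$ for $w\in U$ and $x_w=0$ otherwise, where the columns are numbered from $1$. The vector $Ex$ can be read off from $Qx$. If $E_{y,w}\ne0$, then with probability at least $1/(4t)$ the set $U$ meets the support of this row exactly in $w$, and then $|(Ex)_y|=w$. Repeat $\fO(t\log n)$ times and check every candidate by two entry queries. With high probability this finds all of $E$, in $\tO(sha)$ time.

Recursively, write $Q'=A'B'$. Then
\[
Q=\begin{pmatrix}PA'&E\end{pmatrix}\begin{pmatrix}B'\\ \mathrm{Id}\end{pmatrix},
\]
and the sparsity has grown by at most $t$. Each round shrinks the longer side by a factor of $7/8$ or better, so there are $\fO(\log n)$ rounds. \qed
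\end{proof}

\thmher*

\begin{proof}
Divide the updates of $M$ into epochs of $hn$ updates. At the start of an epoch we hold a factorization of $M$ of sparsity $\fO(h\log^2n)$. For the first epoch, the proof of Lemma~\ref{lem5} gives it in $\tO(n^2)$ time, since with $M$ given explicitly each matrix $E$ can be read off directly.

Split the updates of the current epoch into $\fO(\log n)$ consecutive batches. Their sizes are the decreasing powers of two in the binary representation of the number of updates. For each batch, let $M^-$ and $M^+$ be the matrices before and after it. We store its list of updates and a factorization of $\Delta=M^+-M^-$ of sparsity $\fO(h\log^2n)$. By telescoping, the current matrix and the matrix before any batch have factorizations of sparsity $s\in\fO(h\log^3n)$.

A new update merges with the last few batches into a batch of some size $k$. Before discarding the old batches, we have factorizations of its matrices $M^-$ and $M^+$ of sparsity at most $s+1$. We also know the at most $k$ non-zero entries of $\Delta$. Let $R$ and $C$ be the sets of rows and columns that contain more than $h$ of them, so that $|R|,|C|\le k/h$. Split $\Delta$ into three parts.
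\begin{itemize}
\item The entries in rows outside $R$ form a matrix with at most $h$ non-zero entries per row. It factors as itself times an identity matrix on its non-zero columns.
\item The remaining entries in columns outside $C$ are factored symmetrically.
\item What is left is $M^+[R,C]-M^-[R,C]$. If it is non-empty, apply Lemma~\ref{lem5} to each of the two terms. This takes $\tO(sh\cdot k/h)=\tO(hk)$ time.
\end{itemize}
The result has sparsity $\fO(h\log^2n)$ and size $\tO(k)$. Each update takes part in $\fO(\log n)$ merges. At the end of an epoch, we apply Lemma~\ref{lem5} to the whole matrix, in $\tO(h^2n)$ time. The amortized update time is therefore $\tO(h)$, and the space is $\tO(hn)$.

For every stored factorization $AB$ we keep the vector $Bv$, computing it when the factorization is built. A change of one entry of $v$ affects at most $s$ stored numbers, and an entry of $Mv$ is a signed sum of at most $s$ of them. A union bound over the calls to Lemma~\ref{lem5} completes the proof. \qed
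\end{proof}

\section{Conclusions}\label{sec6}

The orderings behind fast multiplication of structured matrices can be maintained deterministically. Up to logarithmic factors, an entry update costs as much as listing the runs of one line. For matrices whose twin-width stays bounded this cost is polylogarithmic, and so is the cost of rank-one updates defined by a constant number of lines.

Several questions remain. Our update bounds are amortized, and it would be desirable to make them worst-case. We do not know whether rank-one updates need quadratic dependence on $c_*$. Finally, each of our two orderings is repaired with the help of the other. Can a good column ordering be maintained as quickly when no good row ordering exists?

\begin{thebibliography}{99}

\bibitem{AASW} Abboud, A., Akmal, S., Safier, R., Wallheimer, N.: Lower bounds for structured OMv, APSP, and triangle detection. arXiv:2611.39095 (2026)

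\bibitem{ABM} Anand, E., van den Brand, J., McCarty, R.: The structural complexity of matrix-vector multiplication. In: NeurIPS (2025)

\bibitem{BS} Bentley, J.L., Saxe, J.B.: Decomposable searching problems I: Static-to-dynamic transformation. J. Algorithms \textbf{1}(4), 301--358 (1980)

\bibitem{BCKO} de Berg, M., Cheong, O., van Kreveld, M., Overmars, M.: Computational Geometry: Algorithms and Applications, 3rd edn. Springer (2008)

\bibitem{BL} Bj\"orklund, A., Lingas, A.: Fast Boolean matrix multiplication for highly clustered data. In: WADS (2001)

\bibitem{BDPST} Bonnet, \'E., Duron, J., Pilipczuk, M., Soko{\l}owski, M., Toru\'nczyk, S.: Time-optimal APSP and matrix multiplication in classes of linear neighborhood complexity. arXiv:2608.25212 (2026)

\bibitem{BFLP} Bonnet, \'E., Foucaud, F., Lehtil\"a, T., Parreau, A.: Neighbourhood complexity of graphs of bounded twin-width. Eur. J. Comb. \textbf{115} (2024)

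\bibitem{BGKM} Bonnet, \'E., Geniet, C., Kim, E.J., Moon, S.: Fast shortest path in graphs with sparse signed tree models and applications. arXiv:2602.16605 (2026)

\bibitem{BKTW} Bonnet, \'E., Kim, E.J., Thomass\'e, S., Watrigant, R.: Twin-width I: Tractable FO model checking. J. ACM \textbf{69}(1) (2022)

\bibitem{Bosek} Bosek, B., Czy\.zewska, J., Kipouridis, E., Nadara, W., Pilipczuk, M., W\k{e}grzycki, K., Zych-Pawlewicz, A.: Dynamic data structures for twin-ordered matrices. arXiv:2602.18770 (2026)

\bibitem{BF} Brodal, G.S., Fagerberg, R.: Dynamic representations of sparse graphs. In: WADS (1999)

\bibitem{CW} Chazelle, B., Welzl, E.: Quasi-optimal range searching in spaces of finite VC-dimension. Discrete Comput. Geom. \textbf{4}, 467--489 (1989)

\bibitem{DK} Dreier, J., Kuske, C.: Near-linear time computation of Welzl orders on graphs with linear neighborhood complexity. arXiv:2602.14625 (2026)

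\bibitem{DMMPT} Dreier, J., M\"ahlmann, N., McCarty, R., Pilipczuk, M., Toru\'nczyk, S.: Neighborhood complexity and radius-1 merge-width in monadically dependent graph classes. arXiv:2607.10941 (2026)

\bibitem{DSST} Driscoll, J.R., Sarnak, N., Sleator, D.D., Tarjan, R.E.: Making data structures persistent. J. Comput. Syst. Sci. \textbf{38}(1), 86--124 (1989)

\bibitem{HK} Henzinger, M., King, V.: Randomized fully dynamic graph algorithms with polylogarithmic time per operation. J. ACM \textbf{46}(4), 502--516 (1999)

\bibitem{HKNS} Henzinger, M., Krinninger, S., Nanongkai, D., Saranurak, T.: Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. In: STOC (2015)

\bibitem{Hopcroft} Hopcroft, J.: An $n\log n$ algorithm for minimizing states in a finite automaton. In: Theory of Machines and Computations, pp. 189--196 (1971)

\bibitem{KLO} Kozma, L., Lee, J., Opler, M.: Fast and simple multiplication of bounded twin-width matrices. arXiv:2602.20023 (2026)

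\bibitem{Matousek} Matou\v{s}ek, J.: Efficient partition trees. Discrete Comput. Geom. \textbf{8}, 315--334 (1992)

\bibitem{Tarjan} Tarjan, R.E.: Dynamic trees as search trees via Euler tours, applied to the network simplex algorithm. Math. Program. \textbf{78}, 169--177 (1997)

\bibitem{Welzl} Welzl, E.: Partition trees for triangle counting and other range searching problems. In: SoCG (1988)

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm4}}\label{appa}

We use the following consequence of the OMv conjecture~\cite{HKNS}. Let a binary $k\times k$ matrix $A$ be preprocessed in polynomial time, and let $k$ pairs of binary vectors $(x,y)$ arrive online. For no $\delta>0$ can an algorithm decide for each pair whether $x^\intercal Ay>0$, before seeing the next pair, in total time $\fO(k^{3-\delta})$ and with error probability at most $1/3$.

\thmlow*

\begin{proof}
(a) Pad $A$ with zeros to an $n\times n$ matrix $M$, where $n=\lceil(k+1)^{1/\gamma}\rceil$. Every line has at most $k+1\le n^\gamma$ runs. For a pair $(x,y)$, write $y$ into $v$ by at most $k$ updates and read the first $k$ entries of $Mv$. This determines $x^\intercal Ay$. The $\fO(k^2)$ operations would take $\fO(k^{3-\varepsilon/\gamma})$ time in total.

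(b) Let $M$ have a column for every pair $(i,j)$ with $A_{i,j}=1$. Its rows are $a_1,\dots,a_k$, $b_1,\dots,b_k$, and two initially empty rows $z$ and $z'$. Column $(i,j)$ has ones in rows $a_i$ and $b_j$. Pad with zeros to size $n=k^2+2k+2$, and let $v$ be the all-ones vector.

Only $z$ and $z'$ will change, so every column always has at most four ones. A $t\times t$ submatrix then has at most $4t$ ones, and its Hamming-sums in any ordering are at most $8t$. Hence $h(M)\le8$.

Given $(x,y)$, clear $z$ and $z'$. Add to $z$ all rows $a_i$ with $x_i=1$, and add to $z'$ all rows $b_j$ with $y_j=1$. Then flip the entries of $z$ that lie in the support of $z$ but not in that of $z'$. Each of these $\fO(k)$ steps is a rank-one update with $\ell=1$. Now $(Mv)_z=x^\intercal Ay$. The $\fO(k^2)$ operations would take $\fO(k^{3-2\varepsilon})$ time in total. \qed
\end{proof}

\end{document}
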